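# Convergence of the inexact SQP alternating direction method without correction step for separable and ridge-structured variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact alternating direction method with square quadratic proximal (SQP) regularization accepts a constant relative error, at the price of a correction step. We prove that the correction can be omitted on every solvable separable monotone problem with linear constraints, provided that the relative error is below an explicit threshold. The threshold depends on the constraint matrix and the parameters of the method, but not on the operators, the right-hand side or the starting point. The result extends to sums of monotone ridge operators and a skew-symmetric map, with a threshold that also depends on the ridge directions and on that map. No error bound, smoothness or strong monotonicity is assumed.

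The trajectory has length at most a constant times the initial distance to the solution set. The ergodic gap and the best residual are $O(1/t)$. For separable problems and quadratic regularization, the threshold is asymptotically sharp as the proximal weights grow. In particular, the direct multi-block method, with unit dual step and any order of updates, converges on all solvable separable problems once its proximal weight exceeds an explicit bound that does not depend on the operators.

## 1. Introduction

Write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative orthant and its interior, and $\|z\|_G=(z^\top Gz)^{1/2}$ for a positive definite matrix $G$. Unmarked norms are Euclidean or spectral.

Let $A=(A_1,\dots,A_m)\in\mathbb R^{l\times n}$ be nonzero and let $b\in\mathbb R^l$. Let $f(x)=(f_1(x_1),\dots,f_m(x_m))$ be monotone and possibly set-valued. Constraints such as $x_i\ge0$ are included in $f_i$ through their normal cones. The structured variational inequality asks for $z=(x,\lambda)$ with
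$$
0\in Q(z):=\big(f(x)-A^\top\lambda,\ Ax-b\big).\tag{1.1}
$$

The alternating direction method (ADM) of Gabay and Mercier [9] treats the blocks one at a time. Its regularized direct extension to $m$ blocks is
$$
0\in f_i(x_i^{k+1})-A_i^\top\Big[\lambda^k-\beta H\Big(\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b\Big)\Big]+R_i\psi(x_i^{k+1},x_i^k),\tag{1.2a}
$$
$$
\lambda^{k+1}=\lambda^k-\beta H(Ax^{k+1}-b).\tag{1.2b}
$$
Here $\beta>0$, $H$ is positive definite, $R=\operatorname{diag}(R_i)$ is a positive diagonal matrix, and $\psi$ acts coordinatewise by
$$
\psi(u,y)=\tfrac12(u-y)+\mu\big(y-y^{3/2}u^{-1/2}\big),\qquad 0\le\mu<1.\tag{1.3}
$$
For $\mu=0$ this is the quadratic proximal term. For $\mu>0$ it is the SQP term, a relative of the logarithmic-quadratic term of [3], and it keeps the iterates in $\mathbb R^n_{++}$.

For three blocks the direct extension can diverge [7, 21]. Xu [22] computed examples with scalar blocks in which the necessary proximal weight grows as $A$ approaches a singular matrix. Convergence is known under strong convexity [11], and under error bounds with a small dual step that depends on their constants [14]. It is also known under smoothness and Kurdyka–Łojasiewicz assumptions when the last matrix is the identity [15].

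Another remedy is to treat the output of a sweep as a predictor and to correct it, as Cao, Han and Xu [6] do. Bnouhachem and Rassias [4] compute an SQP predictor with a constant relative error and correct it by solving a second SQP system. They obtain convergence and an ergodic $O(1/t)$ rate. The proximal point method shows the same alternative: Rockafellar [17] requires summable errors, while Solodov and Svaiter [19] allow a constant relative error but add a projection, which cannot be dropped in general.

This paper shows that neither summability nor correction is needed for a large class of problems. The class contains all separable problems, that is, the monotropic programs of [18]. It also contains monotone affine variational inequalities on polyhedra, traffic equilibria with separable link costs, and convex programs whose objective is a finite sum of convex functions of linear forms.

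Put $\theta=(1-\mu)/(1+\mu)$. In Section 2 we define a constant $\chi$ from the linear data and the parameters alone. For solvable problems in the class, we prove the following.

1. If the relative error is at most $\eta<\theta/(2\chi+4)$, the predictors alone converge to a solution. Their total length is at most $C\operatorname{dist}(z^0,Z^*)$, where $Z^*$ is the solution set. The constant $C$ does not depend on the nonlinearities or on $b$ (Theorem 4.2).
2. Under the same condition, the ergodic gap and the best residual are $O(1/t)$ (Theorem 5.1). For general monotone operators, even the exact proximal point method guarantees only a residual of order $t^{-1/2}$ [10].
3. Scheme (1.2) converges, in any order of the blocks, for parameters chosen from the linear data alone (Corollary 4.3).
4. For separable problems and every matrix $A$, no tolerance above $1/(2\chi)$ is admissible (Theorem 6.1).

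The main step is Theorem 3.2. It says that, for long steps, the resolvent of the saddle operator $Q$ is close to the proximal map of a convex gap function. The Moreau envelope of that gap therefore decreases along the iterates.

Several ingredients are known. Conformal decompositions are the basis of proximity results for separable programs [12, 18], and Hoffman's bound [13] enters the analysis of ADM in [14, 23]. The gap function is of the type studied in [2], and Moreau envelopes serve as Lyapunov functions in [8]. Our length estimate follows the pattern of [1]. The Kurdyka–Łojasiewicz inequality assumed there can fail for convex functions [5], so we derive a substitute from the structure. To our knowledge, Theorem 3.2 and the uniform tolerance are new.

The semidefinite test problem of [4] lies outside our class. Remark 6.2 shows that some restriction on $f$ is unavoidable.

## 2. Inexact SQP alternating direction method without correction

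We work under two assumptions.

**Assumption 2.1.** Each block has the *ridge form*
$$
f_i(x_i)=B_i^\top\Gamma^i(B_ix_i)+S_ix_i+c_i,
$$
where $S_i$ is skew-symmetric and $\Gamma^i$ acts on each coordinate by a maximal monotone operator on $\mathbb R$. If $\mu>0$, then $\operatorname{dom}f\subset\mathbb R^n_+$.

**Assumption 2.2.** The solution set $Z^*$ of (1.1) is nonempty.

The problem is *separable* if $B_i=I$ and $S_i=0$ for all $i$. A linear inequality contributes one row to $B_i$. A positive semidefinite matrix contributes the rows of its square root, so every monotone linear map has ridge form.

Let $\Gamma=(\Gamma_1,\dots,\Gamma_p)$ list all the scalar operators, and put
$$
B=\big(\operatorname{diag}(B_i),\,0\big),\qquad S=\operatorname{diag}(S_i),\qquad J=\begin{pmatrix}S&-A^\top\\A&0\end{pmatrix}.
$$
Then $J^\top=-J$ and $Q(z)=B^\top\Gamma(Bz)+Jz+(c,-b)$. Also put
$$
P=\tfrac{1+\mu}2R,\qquad G=\operatorname{diag}\big(P,(\beta H)^{-1}\big),\qquad \bar A=(\beta H)^{1/2}AP^{-1/2}.
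$$

**Algorithm 2.1.** Fix $\eta\ge0$. Given $z^k$, find $z^{k+1}$ and $\xi^k=(\xi^k_x,\xi^k_\lambda)$ such that
$$
\xi_x^k\in f(x^{k+1})-A^\top\lambda^{k+1}+R\psi(x^{k+1},x^k),\tag{2.1a}
$$
$$
\xi^k_\lambda=Ax^{k+1}-b+(\beta H)^{-1}(\lambda^{k+1}-\lambda^k),\tag{2.1b}
$$
$$
\|\xi^k\|_{G^{-1}}\le\eta\,\|z^{k+1}-z^k\|_G.\tag{2.2}
$$
If $\mu>0$, every $x^k$ is required to lie in $\mathbb R^n_{++}$.

With $m=3$ and $\xi_\lambda^k=0$, this is the prediction step of [4], with an accuracy criterion of the same form. Here the predictor is accepted as the new iterate. Our results apply to every sequence satisfying (2.1)–(2.2).

We now define $\chi$. Write $v'\sqsubseteq v$ if each $v'_j$ is either zero or has the same strict sign as $v_j$. For $u\in\mathbb R^{n+l}$ and $\gamma\in\mathbb R^p$, let
$$
\mathcal C(u,\gamma)=\{(u',\gamma'):\ Bu'\sqsubseteq Bu,\ \ \gamma'\sqsubseteq\gamma,\ \ Ju'+B^\top\gamma'=0\}.
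$$
This polyhedral cone depends only on the signs of $Bu$ and $\gamma$, so only finitely many such cones occur. The pair $(u,\gamma)$ satisfies the sign conditions and can violate only the equation.

By Hoffman's theorem [13], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Hence there is $\chi\ge0$ such that, for every $(u,\gamma)$, some $(u',\gamma')\in\mathcal C(u,\gamma)$ satisfies
$$
\|u-u'\|_G\le\chi\,\|Ju+B^\top\gamma\|_{G^{-1}}.\tag{2.3}
$$
Fix such a $\chi$. It depends only on $B$, $J$ and $G$.

For a matrix $E$, let $\kappa(E)$ be the maximum of $1/\sigma_{\min}(E_I)$ over all nonempty sets $I$ of linearly independent columns, with $\kappa(0)=0$. This is a classical condition measure; see [20]. Parts (a) and (b) of the next lemma are standard.

**Lemma 2.3.**

(a) Every $v$ can be written as $v'+v''$ with $v',v''\sqsubseteq v$, $Ev'=0$ and $\|v''\|\le\kappa(E)\|Ev\|$.

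(b) For all $\nu$ and $\gamma$, there is $\nu'$ with $E^\top\nu'\sqsubseteq\gamma$ and $\|\nu-\nu'\|\le\kappa(E)\|\gamma-E^\top\nu\|$.

(c) For separable problems, (2.3) holds with $\chi=\kappa(\bar A)$.

*Proof.* (a) The polyhedron $\{y\sqsubseteq v:Ey=Ev\}$ contains $v$ and contains no line. Thus $v=v'+v''$, where $v'$ is a recession direction and $v''$ is a convex combination of vertices. Each vertex is supported on independent columns, so its norm is at most $\kappa(E)\|Ev\|$.

(b) Let $\nu'$ be the projection of $\nu$ onto the cone $\{\nu':E^\top\nu'\sqsubseteq\gamma\}$. Then $\nu-\nu'$ is orthogonal to $\nu'$ and lies in the polar cone. So $\nu-\nu'=Ey$ with $y_j\gamma_j\le0$ for all $j$. By Carathéodory's theorem, we may take $y$ supported on independent columns. Therefore
$$
\|\nu-\nu'\|^2=\langle y,E^\top\nu\rangle\le\langle y,E^\top\nu-\gamma\rangle\le\kappa(E)\|\nu-\nu'\|\,\|E^\top\nu-\gamma\|.
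$$

(c) Write $G^{1/2}u=(v,\nu)$ and $\bar\gamma=P^{-1/2}\gamma$. Since $P$ is diagonal, the signs of $Bu$ and $\gamma$ are those of $v$ and $\bar\gamma$. Moreover,
$$
G^{-1/2}(Ju+B^\top\gamma)=(\bar\gamma-\bar A^\top\nu,\ \bar Av).
$$
Apply (a) to $v$ and (b) to $(\nu,\bar\gamma)$, with $E=\bar A$. Then take $u'=G^{-1/2}(v',\nu')$ and $\gamma'=P^{1/2}\bar A^\top\nu'$. ∎

The next lemma is the only property of the algorithm used in the convergence proof. Its scalar estimate is that of [4, Lemma 2.2].

**Lemma 2.4.** Put $s_k=\|z^{k+1}-z^k\|_G$. For every $z$ and every $q\in Q(z)$,
$$
\tfrac12\|z^{k+1}-z\|_G^2-\tfrac12\|z^k-z\|_G^2\le-\langle q,z^{k+1}-z\rangle-\tfrac\theta2s_k^2+\eta s_k\|z^{k+1}-z\|_G.\tag{2.4}
$$

*Proof.* Let $e(u,y)=\psi(u,y)-\frac{1+\mu}2(u-y)$, which vanishes if $\mu=0$. If $\mu>0$ and $\sigma=\sqrt{u/y}$, then
$$
e(u,y)=-\mu y\,\frac{(\sigma-1)^2(\sigma+2)}{2\sigma}\le0.
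$$
Hence, for $v\ge0$,
$$
(v-u)\,e(u,y)\le\tfrac\mu2y^2\sigma(\sigma+2)(\sigma-1)^2\le\tfrac\mu2(u-y)^2.
$$
By (2.1), the vector $\xi^k-G(z^{k+1}-z^k)-(Re(x^{k+1},x^k),0)$ belongs to $Q(z^{k+1})$. Monotonicity, (2.2) and the last estimate give
$$
\langle q,z^{k+1}-z\rangle\le\eta s_k\|z^{k+1}-z\|_G-\langle G(z^{k+1}-z^k),z^{k+1}-z\rangle+\tfrac{\mu}{1+\mu}s_k^2.
$$
The inner product on the right equals $\frac12(\|z^{k+1}-z\|_G^2-\|z^k-z\|_G^2+s_k^2)$. Since $\frac12-\frac\mu{1+\mu}=\frac\theta2$, (2.4) follows. ∎

## 3. Basic results

We first normalize the problem. Fix $z^*\in Z^*$ and $\gamma^*\in\Gamma(Bz^*)$ with $B^\top\gamma^*+Jz^*+(c,-b)=0$. Take $G^{1/2}(z-z^*)$ as the new variable, and replace
$$
B\ \text{ by }\ BG^{-1/2},\qquad J\ \text{ by }\ G^{-1/2}JG^{-1/2},\qquad \Gamma\ \text{ by }\ \Gamma(\,\cdot+Bz^*)-\gamma^*.
$$
Then (2.3) and (2.4) hold with Euclidean norms, and
$$
Q(z)=B^\top\Gamma(Bz)+Jz,\qquad 0\in\Gamma_j(0)\ \text{ for all } j.
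$$
We use these coordinates in this section and in the proofs of Lemma 4.1, Theorem 4.2 and Theorem 5.1.

Every maximal monotone operator on $\mathbb R$ is a subdifferential. Thus $\Gamma_j=\partial h_j$ for a closed convex function $h_j$ with $h_j(0)=0$. Both $h_j$ and its conjugate $h_j^*$ are nonnegative and vanish at $0$. For $\Lambda>0$ define
$$
\Phi(w,\gamma)=\sum_{j=1}^p\big[h_j((Bw)_j)+h_j^*(\gamma_j)\big],
$$
$$
W(z)=\inf\Big\{\tfrac12\|z-w\|^2+\Lambda\Phi(w,\gamma):\ Jw+B^\top\gamma=0\Big\}.\tag{3.1}
$$
For a separable program, the constraint in (3.1) forces the primal part of $w$ to satisfy the linear constraints, and $\Phi$ is the duality gap at $w$. The choice $(w,\gamma)=0$ shows that $0\le W(z)\le\frac12\|z\|^2$.

**Lemma 3.1.**

(a) $Q$ is maximal monotone.

(b) The infimum in (3.1) is attained at a pair $(w,\gamma)$ with
$$
\|z-w\|\le\|z\|,\qquad\|\gamma\|\le\kappa(B^\top)\|Jw\|.
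$$

*Proof.* (a) If $h_j\equiv+\infty$ on one or both open half-lines, redefine it to be zero there. This gives $h_j=\tilde h_j+\iota_j$, where $\tilde h_j$ is closed, convex and finite near $0$, and $\iota_j$ is the indicator of $\mathbb R$, $\mathbb R_+$, $-\mathbb R_+$ or $\{0\}$.

Consider $F(z)=\sum_jh_j((Bz)_j)$. It is now a sum of terms that are either finite near $0$, or polyhedral and finite at $0$. The sum and chain rules [16, Theorems 23.8 and 23.9] give $\partial F(z)=B^\top\Gamma(Bz)$. So $Q=\partial F+J$ is maximal monotone.

(b) Apply Lemma 2.3(a) with $E=B^\top$, and replace $\gamma$ by $\gamma''$. This preserves $B^\top\gamma=-Jw$. Each $\gamma_j''$ lies between $0$ and $\gamma_j$, so $\Phi$ does not increase.

We may therefore minimize over the feasible pairs with $\|\gamma\|\le\kappa(B^\top)\|Jw\|$. On this closed set the objective is lower semicontinuous and coercive, so a minimizer exists. The first bound follows from $W(z)\le\frac12\|z\|^2$. ∎

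From now on, $(w,\gamma)$ denotes such a minimizer, and
$$
\hat z=(I+\Lambda Q)^{-1}z,\qquad a(z)=\|z-\hat z\|.
$$

**Theorem 3.2.** For every $z$ and every $\Lambda>0$,
$$
\|\hat z-w\|\le\frac\chi\Lambda\,\|z-\hat z\|.\tag{3.2}
$$

*Proof.* Put $\hat q=(z-\hat z)/\Lambda$, and choose $\hat\gamma\in\Gamma(B\hat z)$ with $J\hat z+B^\top\hat\gamma=\hat q$. Let $u=\hat z-w$. Then $Ju+B^\top(\hat\gamma-\gamma)=\hat q$. By (2.3), there is
$$
(u',\gamma')\in\mathcal C(u,\hat\gamma-\gamma)\quad\text{with}\quad\|u-u'\|\le\chi\|\hat q\|.
$$

The pair $(w+\varepsilon u',\gamma+\varepsilon\gamma')$ satisfies the constraint in (3.1). For small $\varepsilon>0$, each of its $2p$ scalar arguments lies between the corresponding arguments of $(w,\gamma)$ and $(\hat z,\hat\gamma)$.

Suppose that $\phi$ is convex on $\mathbb R$, $\phi(y)$ is finite, $g\in\partial\phi(\hat y)$, and $y'$ lies between $y$ and $\hat y$. Monotonicity of slopes gives $\phi(y')-\phi(y)\le g(y'-y)$. We apply this with $\hat\gamma_j\in\partial h_j((B\hat z)_j)$ and with $(B\hat z)_j\in\partial h_j^*(\hat\gamma_j)$. Using $B^\top\gamma'=-Ju'$ and $J^\top=-J$, we obtain
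$$
\begin{aligned}
\Phi(w+\varepsilon u',\gamma+\varepsilon\gamma')-\Phi(w,\gamma)
&\le\varepsilon\big(\langle\hat\gamma,Bu'\rangle+\langle B\hat z,\gamma'\rangle\big)\\
&=\varepsilon\langle B^\top\hat\gamma+J\hat z,u'\rangle=\varepsilon\langle\hat q,u'\rangle.
\end{aligned}
$$
Since $(w,\gamma)$ is a minimizer, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$
0\le\langle w-z,u'\rangle+\Lambda\langle\hat q,u'\rangle=-\langle u,u'\rangle.
$$
Hence $\|u\|^2\le\langle u,u-u'\rangle\le\chi\|\hat q\|\,\|u\|$, which is (3.2). ∎

We now fix
$$
\eta^*=\frac\theta{2\chi+4},\qquad\Lambda=\frac{\chi+1}{\eta^*}.
$$
The parameter $\Lambda$ occurs only in the analysis. Since $\chi/\Lambda\le\eta^*\le\frac14$, Theorem 3.2 gives
$$
\tfrac34a(z)\le\|z-w\|\le\tfrac54a(z).\tag{3.3}
$$

**Theorem 3.3.** Let $\delta=\eta^*-\eta>0$, and put
$$
a_k=a(z^k),\qquad\ell_k=\max\Big\{s_k,\frac{a_k}{2\chi+2}\Big\}.
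$$
Then
$$
W(z^k)-W(z^{k+1})\ge\frac1\Lambda\big(a_k-(\chi+1)s_k\big)^2+\delta s_k(a_k+s_k)\ge\delta a_k\ell_k.\tag{3.4}
$$

*Proof.* Let $\hat z$ and $(w,\gamma)$ belong to $z^k$, and write $a=a_k$, $s=s_k$. Use the same pair $(w,\gamma)$ in (3.1) at $z^{k+1}$. Together with (3.2), this gives
$$
\begin{aligned}
W(z^{k+1})-W(z^k)&\le\tfrac12\|z^{k+1}-w\|^2-\tfrac12\|z^k-w\|^2\\
&=\tfrac12\|z^{k+1}-\hat z\|^2-\tfrac12\|z^k-\hat z\|^2+\langle z^{k+1}-z^k,\hat z-w\rangle\\
&\le\tfrac12\|z^{k+1}-\hat z\|^2-\tfrac12\|z^k-\hat z\|^2+\frac\chi\Lambda as.
\end{aligned}
$$
Apply (2.4) with $z=\hat z$ and $q=(z^k-\hat z)/\Lambda$. We have
$$
\langle q,z^{k+1}-\hat z\rangle\ge\frac{a^2-as}\Lambda,\qquad\|z^{k+1}-\hat z\|\le a+s.
$$
Consequently,
$$
W(z^k)-W(z^{k+1})\ge\frac{a^2}\Lambda-\Big(\frac{\chi+1}\Lambda+\eta\Big)as+\Big(\frac\theta2-\eta\Big)s^2.
$$
Substituting $(\chi+1)/\Lambda=\eta^*$, $\theta/2=(\chi+2)\eta^*$ and $\eta=\eta^*-\delta$ gives the first inequality in (3.4).

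The middle expression in (3.4) is at least $\delta as$. It is also at least $\delta a^2/(2\chi+2)$, because
$$
a^2\le\big(a-(\chi+1)s\big)^2+(2\chi+2)as\qquad\text{and}\qquad\frac\delta{2\chi+2}\le\frac1\Lambda.
$$
This proves the second inequality. ∎

## 4. Convergence of the method

To pass from descent to finite length, we compare the slope of $W$ with the slope of its largest term. Let $\mathcal F$ be the indexed family of $4p+1$ functions of $y\ge0$
$$
\tfrac12y^2,\qquad\Lambda h_j(\pm y),\qquad\Lambda h_j^*(\pm y)\qquad(1\le j\le p).
$$
Each is closed, convex, nondecreasing and zero at $0$.

Choose $K_1\ge1$ with the following property. Whenever a coordinate of $(Bu',\gamma')$ is not identically zero on one of the cones $\mathcal C(u,\gamma)$, that cone contains an element with $\|u'\|\le K_1$ at which this coordinate has modulus one. Such a $K_1$ exists because there are finitely many cones. Put
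$$
K_2=\max\{1,\ 2\|B\|,\ 2\kappa(B^\top)\|J\|\}.
$$

**Lemma 4.1.** If $W(z)>0$, there are $\phi\in\mathcal F$ and $y>0$ such that
$$
\frac{W(z)}{2p+1}\le\phi(y)<\infty,\qquad y\le K_2\|z\|,\qquad\phi'_-(y)\le\tfrac54K_1a(z),
$$
where $\phi'_-$ is the left derivative.

*Proof.* At the minimizer, $W(z)$ is a sum of $2p+1$ terms of the form $\phi(y)$. Here $y$ equals $\|z-w\|$, $|(Bw)_j|$ or $|\gamma_j|$. Take the largest term. The first assertion is then clear. The second follows from Lemma 3.1(b), which also gives $\|w\|\le2\|z\|$.

If the term is $\frac12\|z-w\|^2$, then $\phi'_-(y)=\|z-w\|$, and (3.3) applies.

Otherwise, $y$ is the modulus of a nonzero coordinate of $(Bw,\gamma)$, and $(w,\gamma)\in\mathcal C(w,\gamma)$. Choose $(u',\gamma')$ in this cone with $\|u'\|\le K_1$ and with that coordinate of modulus one.

For small $\varepsilon>0$, the feasible pair $(w-\varepsilon u',\gamma-\varepsilon\gamma')$ moves every scalar argument toward $0$ without crossing it. No term of $\Phi$ increases, and the chosen term becomes $\phi(y-\varepsilon)$. By minimality,
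$$
\phi(y)-\phi(y-\varepsilon)\le\tfrac12\|z-w+\varepsilon u'\|^2-\tfrac12\|z-w\|^2.
$$
Thus $\phi'_-(y)\le K_1\|z-w\|$, and (3.3) completes the proof. ∎

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, and let
$$
0\le\eta<\eta^*=\frac{1-\mu}{(1+\mu)(2\chi+4)}.
$$
Then every sequence generated by Algorithm 2.1 converges to a solution of (1.1). With $D=\operatorname{dist}_G(z^0,Z^*)$,
$$
\sum_{k\ge0}\|z^{k+1}-z^k\|_G\le\sum_{k\ge0}\ell_k\le CD,\tag{4.1}
$$
where
$$
C=(4p+1)\,C_1(1+\eta C_1)^{4p},\qquad C_1=\frac{5(2p+1)K_1K_2}{4(\eta^*-\eta)}.
$$
The constants $\eta^*$ and $C$ do not depend on $\Gamma$, $c$, $b$ or $z^0$.

*Proof.* Normalize at a solution nearest to $z^0$, so that $\|z^0\|=D$. Take $z=q=0$ in (2.4). Since $\eta^2\le\theta$, we get $(\|z^{k+1}\|-\eta s_k)^2\le\|z^k\|^2$. Therefore
$$
\|z^k\|\le D+\eta\sum_{j<k}\ell_j.\tag{4.2}
$$

By (3.4), the numbers $\omega_k=W(z^k)/(2p+1)$ are nonincreasing. If $\omega_k=0$, the first inequality in (3.4) gives $s_k=a_k=0$, so $\ell_k=0$. If $\omega_k>0$, take $\phi$ and $y$ from Lemma 4.1 at $z^k$, and *assign* the index $k$ to $\phi$. In this case $\phi'_-(y)>0$, so $a_k>0$.

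Define the nondecreasing function
$$
\rho_\phi(\omega)=\sup\{v\ge0:\phi(v)\le\omega\}.
$$
On $[0,y]$, the function $\phi$ is continuous and $\phi'_-(y)$-Lipschitz. Also $\phi(v)>\phi(y)$ for $v>y$, by convexity. Hence, for $0\le\omega\le\phi(y)$, we have $\rho_\phi(\omega)\le y$ and $\phi(\rho_\phi(\omega))=\omega$.

Since $\omega_{k+1}\le\omega_k\le\phi(y)$, it follows that $\rho_\phi(\omega_k)\le K_2\|z^k\|$ and
$$
\omega_k-\omega_{k+1}\le\tfrac54K_1a_k\big(\rho_\phi(\omega_k)-\rho_\phi(\omega_{k+1})\big).
$$
Combining this with (3.4) and cancelling $a_k$ gives
$$
\ell_k\le\frac{C_1}{K_2}\big(\rho_\phi(\omega_k)-\rho_\phi(\omega_{k+1})\big).\tag{4.3}
$$

List the members of $\mathcal F$ that receive an index as $\phi_1,\phi_2,\dots$, in the order of their first indices $k_1<k_2<\cdots$. There are at most $4p+1$ of them. Let $L_i$ be the sum of $\ell_k$ over all indices assigned to $\phi_i$.

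The sequence $\rho_{\phi_i}(\omega_k)$, $k\ge k_i$, is finite, nonnegative and nonincreasing. So (4.3) yields
$$
L_i\le\frac{C_1}{K_2}\rho_{\phi_i}(\omega_{k_i})\le C_1\|z^{k_i}\|.
$$
Every index before $k_i$ is assigned to one of $\phi_1,\dots,\phi_{i-1}$. By (4.2),
$$
L_i\le C_1\big(D+\eta(L_1+\dots+L_{i-1})\big).
$$
Induction gives $L_i\le C_1(1+\eta C_1)^{i-1}D$, and summing over $i$ proves (4.1).

Thus $z^k$ converges to some $z^\infty$, and $a_k\to0$. The resolvent is continuous, so $a(z^\infty)=0$. This means that $0\in Q(z^\infty)$. ∎

Near the threshold, our bound $C$ can be exponential in $p$. If $4p\eta C_1\le1$, it is at most $3(4p+1)C_1$.

We now return to the original coordinates and to scheme (1.2). Its subproblems are strongly monotone, and each $f_i$ is maximal by the proof of Lemma 3.1. They therefore have unique solutions if $\mu=0$. The same holds for $\mu>0$ if $x^0\in\mathbb R^n_{++}$ and $\operatorname{dom}f$ meets $\mathbb R^n_{++}$.

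**Corollary 4.3.** Let Assumptions 2.1 and 2.2 hold, and let $z^k$ be generated by (1.2). The order of the blocks may change from one iteration to the next, and any groups of blocks may be updated in parallel. Put $\alpha=\sum_i\|\bar A_i\|^2$. If
$$
(2\chi+4)\,\alpha<\theta,\tag{4.4}
$$
then the conclusions of Theorem 4.2 hold with $\eta=\alpha$. Condition (4.4) is satisfied in each of the following cases.

(a) $\beta=\tau$ and $R=R_0/\tau$ with $0<\tau<\tau_0$, where $\tau_0>0$ depends only on $A$, $B$, $S$, $H$, $R_0$ and $\mu$.

(b) The problem is separable, $H=I$, $R=rI$ and, with $N^2=\sum_i\|A_i\|^2$,
$$
r\ge\frac{32(1+\mu)}{(1-\mu)^2}\,\beta\,\kappa(A)^2N^4.\tag{4.5}
$$

*Proof.* Let $O_i^k$ be the set of blocks whose old values are used in the $i$-th subproblem. Then (2.1) holds with $\xi_\lambda^k=0$ and
$$
(\xi^k_x)_i=\beta A_i^\top H\sum_{j\in O_i^k}A_j(x_j^{k+1}-x_j^k).
$$
The $i$-th block of $P^{-1/2}\xi_x^k$ has norm at most $\|\bar A_i\|\,\|\bar A\|\,s_k$, and $\|\bar A\|^2\le\alpha$. Hence (2.2) holds with $\eta=\alpha$, and (4.4) says that $\eta<\eta^*$.

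In case (a), $G$ is proportional to $1/\tau$. We may take $\chi=\chi_1/\tau$, and we have $\alpha=\tau^2\alpha_1$, where $\chi_1$ and $\alpha_1$ are the values at $\tau=1$. So (4.4) holds for all small $\tau$.

In case (b), $\bar A=\tau A$ with $\tau^2=2\beta/((1+\mu)r)$. By Lemma 2.3(c) we may take $\chi=\kappa(A)/\tau$. Condition (4.5) means that $\tau\le\theta/(4\kappa(A)N^2)$. Since $\kappa(A)N\ge1$,
$$
(2\chi+4)\alpha=2\tau\kappa(A)N^2+4\tau^2N^2\le\frac\theta2+\frac{\theta^2}4<\theta.\qquad∎
$$

**Remark 4.4.** The number $\kappa(A)$ can be very large. For a totally unimodular matrix it is at most $\operatorname{rank}A$, because the inverse of every nonsingular square submatrix has entries $0,\pm1$. Thus (4.5) is polynomial in the size of a network flow problem.

**Remark 4.5.** In case (b), suppose that $f$ is the sum of a Lipschitz separable monotone map $g$ and the normal cone of $\mathbb R^n_+$. As in the explicit predictor of [4], one may use $g(x^k)$ in place of $g(x^{k+1})$ and allow $i\in O_i^k$. For fixed $\beta$, we then have $\eta=O(1/r)$ and $\chi=O(\sqrt r)$. So the explicit predictor also converges without correction for all large $r$. The bound on $r$ now involves the Lipschitz constant of $g$ as well.

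## 5. Convergence rate

We measure accuracy by the ergodic gap, as in [4], and by the residual
$$
\operatorname{res}(z)=\|z-(I+G^{-1}Q)^{-1}z\|_G,
$$
which vanishes exactly on $Z^*$.

**Theorem 5.1.** Under the hypotheses of Theorem 4.2, the following hold for every $t\ge1$.

(a) The best residual satisfies
$$
\min_{0\le k<t}\operatorname{res}(z^k)\le\frac{(2\chi+2)CD}t.
$$

(b) Let $\bar z^t=\frac1t\sum_{k=1}^tz^k$. For all $z$ and all $q\in Q(z)$,
$$
\langle q,\bar z^t-z\rangle\le\frac1t\Big[\tfrac12\|z-z^0\|_G^2+\eta CD\big(\|z-z^0\|_G+CD\big)\Big].
$$

(c) With $C_2=\frac52(\chi+1)(1+\eta C)C$, the last iterate satisfies
$$
W(z^t)\le\frac{C_2D^2}t,\qquad\operatorname{res}(z^t)\le\frac{2\sqrt{C_2}\,D}{\sqrt t}.
$$

*Proof.* (a) Put $v_1=z-(I+Q)^{-1}z$ and $v=z-\hat z$. Monotonicity gives $\langle v_1-v/\Lambda,\,v-v_1\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$
\big(\|v_1\|-\|v\|/\Lambda\big)\big(\|v_1\|-\|v\|\big)\le0.
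$$
Since $\Lambda>1$, this implies $\operatorname{res}(z)\le a(z)$. By (4.1), $\sum_ka_k\le(2\chi+2)CD$, and (a) follows.

(b) Sum (2.4) over $0\le k<t$. Then use $\sum_ks_k\le CD$ and $\|z^{k+1}-z\|\le\|z^0-z\|+CD$.

(c) By convexity, $\Phi((1-\varepsilon)w,(1-\varepsilon)\gamma)\le(1-\varepsilon)\Phi(w,\gamma)$ for $0<\varepsilon<1$. Comparing this pair with the minimizer in (3.1), and letting $\varepsilon\downarrow0$, gives $\Lambda\Phi(w,\gamma)\le\langle z-w,w\rangle$. Hence
$$
W(z)\le\langle z-w,z\rangle\le\tfrac54a(z)\|z\|.
$$
By (4.1) and (4.2), $\|z^k\|\le(1+\eta C)D$. Since $W(z^k)$ is nonincreasing,
$$
tW(z^t)\le\sum_{k<t}W(z^k)\le\tfrac54(1+\eta C)D\sum_ka_k\le C_2D^2.
$$
Finally, (3.3) gives $\operatorname{res}(z)\le a(z)\le\frac43\|z-w\|\le\frac43\sqrt{2W(z)}$. ∎

For a separable program, (c) says that $z^t$ lies within $O(t^{-1/2})$ of a feasible primal-dual pair whose duality gap is $O(1/t)$.

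## 6. Examples and sharpness of the conditions

We first show that the dependence on $\chi$ is necessary for every constraint matrix.

**Theorem 6.1.** Fix $A\ne0$ and the parameters $\mu,\beta,H,R$, and let $\chi=\kappa(\bar A)$. For each $\eta>1/(2\chi)$, there is a solvable separable problem with this matrix on which Algorithm 2.1 admits a bounded nonconvergent sequence. If $\chi>\frac12$ and $\eta>1/\chi$, the sequence can be chosen with $\xi^k_\lambda=0$ for all $k$.

*Proof.* Choose independent columns $\bar A_I$ whose least singular value is $\sigma=1/\chi$. Take unit vectors $u$ and $\nu$, with $u$ supported on $I$, such that $\bar Au=\sigma\nu$ and $\bar A_I^\top\nu=\sigma u_I$.

Let $\Gamma_j$ be the normal cone of $\mathbb R_+$ for $j\in I$, and of $\{1\}$ for $j\notin I$. Let $c=0$ and $b=A\mathbf 1$. Then $(\mathbf 1,0)$ is a solution.

For small complex numbers $\zeta_k$, put
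$$
x^k=\mathbf 1+(\operatorname{Re}\zeta_k)P^{-1/2}u,\qquad\lambda^k=(\operatorname{Im}\zeta_k)(\beta H)^{1/2}\nu.
$$
Then $s_k=|\zeta_{k+1}-\zeta_k|$. The components of $\xi_x^k$ outside $I$ can be made zero, because the normal cone there is $\mathbb R$. With $d_k=\zeta_{k+1}-\zeta_k+\mathrm i\sigma\zeta_{k+1}$, the equations (2.1) become
$$
P^{-1/2}\xi_x^k=(\operatorname{Re}d_k)u+O(s_k^2),\qquad(\beta H)^{1/2}\xi_\lambda^k=(\operatorname{Im}d_k)\nu.
$$
The remainder comes from the term $e$ in the proof of Lemma 2.4.

First take
$$
\zeta_{k+1}=\frac{1-\mathrm i\sigma/2}{1+\mathrm i\sigma/2}\,\zeta_k,\qquad\zeta_0\ne0.
$$
This is a nontrivial rotation, and $|d_k|=\sigma s_k/2$. If $\eta>\sigma/2$ and $|\zeta_0|$ is small, (2.2) holds for all $k$.

For the second assertion, take
$$
\operatorname{Re}\zeta_{k+1}=\operatorname{Re}\zeta_k+\sigma\operatorname{Im}\zeta_k,\qquad
\operatorname{Im}\zeta_{k+1}=\operatorname{Im}\zeta_k-\sigma\operatorname{Re}\zeta_{k+1}.
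$$
Then $\operatorname{Im}d_k=0$ and $|d_k|\le\sigma s_k$. This linear map has determinant $1$ and trace $2-\sigma^2\in(-2,2)$, so its nonzero orbits are bounded and do not converge. Again (2.2) holds when $\eta>\sigma$ and $|\zeta_0|$ is small. ∎

For separable problems, the supremum of the admissible tolerances therefore lies in the interval
$$
\Big[\frac{1-\mu}{1+\mu}\cdot\frac1{2\chi+4},\ \ \frac1{2\chi}\Big].
$$
When $\mu=0$, the ratio of the endpoints tends to $1$ as $\chi\to\infty$. This is the limit obtained by scaling up the proximal weights.

**Remark 6.2.** For a fixed $A$, no positive tolerance need work for all monotone $f$. Take $A=(1,0)$, $b=0$, $\mu=0$ and $G=I$, and let $f$ be the normal cone of the line spanned by $(\epsilon,1)$. The rotation above applies with $\sigma=\epsilon/\sqrt{1+\epsilon^2}$, which can be arbitrarily small. So the dependence on the ridge directions cannot be removed.

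The last example, which is similar to those computed in [22], shows that the exponent of $\kappa(A)$ in (4.5) cannot be lowered.

**Proposition 6.3.** Fix $0<\vartheta<1/12$. Take three scalar blocks with
$$
A=\begin{pmatrix}\mathbf 1^\top\\ \epsilon I_3\end{pmatrix},\qquad f=0,\quad b=0,\quad\mu=0,\quad\beta=1,\quad H=I,\quad R=2\vartheta\,\kappa(A)^2I.
$$
For all small $\epsilon>0$, scheme (1.2) has an unbounded orbit.

*Proof.* Here $A^\top A=\mathbf 1\mathbf 1^\top+\epsilon^2I$, so $\kappa(A)=1/\epsilon$. Put $\varrho=\vartheta/\epsilon^2$, and let $U$ be the strictly upper triangular part of $A^\top A$. The iteration is
$$
(\varrho I-U)(x^{k+1}-x^k)=A^\top\lambda^{k+1},\qquad\lambda^{k+1}-\lambda^k=-Ax^{k+1}.
$$
For $v\ne0,1$ and $d=(1-v)^2$, it has a nonzero complex solution proportional to $v^{-k}$ whenever $d(\varrho I-U)+A^\top A$ is singular. This matrix has diagonal entries $1+\epsilon^2+\varrho d$, upper entries $1-d$ and lower entries $1$. For $d\neq0$, its determinant vanishes exactly when
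$$
(1-d)(\epsilon^2+\varrho d)^3=(\epsilon^2+(\varrho+1)d)^3.
$$
This equation holds if
$$
d=-\frac{\epsilon^2}{\varrho+g(d)},\qquad g(d)=\frac1{1-e^{2\pi\mathrm i/3}(1-d)^{1/3}}.
$$
For small $\epsilon$, Brouwer's theorem gives a solution $d\neq0$ in the disc $|d|\le2\epsilon^4/\vartheta$. Choose $v$ with
$$
1-v=\frac{\mathrm i\epsilon^2}{\sqrt\vartheta}\Big(1-\frac{\epsilon^2g(0)}{2\vartheta}+O(\epsilon^4)\Big),\qquad g(0)=\frac12+\frac{\mathrm i}{2\sqrt3}.
$$
Then
$$
|v|^2=1-\frac{\epsilon^4}\vartheta\Big(\frac1{\sqrt{12\vartheta}}-1\Big)+O(\epsilon^6)<1.
$$
The real or the imaginary part of the corresponding solution is an unbounded orbit. ∎
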